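# Polynomial Lower Bounds for the Generalized Newton's Method on Random Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** — The generalized Newton's method solves a linear programming problem by maximizing a piecewise quadratic function, and one maximization suffices if the penalty coefficient exceeds a threshold. Lower bounds on the number of steps are proved for random problems with $m$ equations, $n\ge16m$ nonnegative variables, a standard Gaussian matrix, and exponentially distributed costs. The method starts at the origin, and the coefficient is fixed in advance. Outside an event of arbitrarily small probability, either the coefficient is below the threshold or $\Omega(m^{1/2})$ steps with the Armijo or exact line search are needed merely to halve the residual. This bound extends to all ascent methods that learn a cost only by violating the corresponding dual constraint. For Newton directions with a Hessian shift $\delta\le m^{-1/2}$, it rises to $\Omega(m^{3/4})$. For unit steps, the bound is $\Omega(\delta m^{1/2})$. For every fixed coefficient, the modified Lagrangian process with either line search needs $\Omega(m^{1/4}(\ln n)^{-1/8})$ inner and outer steps in total.

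**Keywords:** random linear programming problems, generalized Newton's method, penalty threshold, average-case lower bounds

## 1. INTRODUCTION

A linear programming (LP) problem with $m$ equations and $n$ nonnegative variables can be solved exactly by one maximization of a concave piecewise quadratic function of $m$ variables, provided that the penalty coefficient $\beta$ reaches a threshold $\beta_*$ (see [1]–[4]). Golikov, Evtushenko, and Mollaverdi [1] gave a formula for $\beta_*$ and described a finite iterative process that works for every $\beta>0$. They performed the maximization by the generalized Newton's method [3, 4], which also underlies later solvers [5]. On their random test problems, the first maximization took only 5 to 17 steps. Those problems were built around a prescribed, highly degenerate solution. We ask whether the number of steps remains small when the data are random and no solution is prescribed.

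The threshold was studied for general polytopes in [6] and for a fixed polytope with Gaussian costs in [7]. These papers do not estimate the work needed for the maximization. Growing iteration counts for related nonsmooth Newton methods are known on special deterministic problems [8, 9]. For random LP problems, there are lower bounds for simplex methods [10, 11] and upper bounds for a first-order method [12]. A simplex step exchanges one column, whereas a Newton step may change any number of active columns. We know of no earlier lower bound polynomial in $m$ for the generalized Newton's method on random LP problems.

In this paper, we prove such bounds for a Gaussian matrix and exponential costs, uniformly in $n\ge16m$. The initial point is the origin, and $\beta$ is chosen before the data are drawn. In the normalization of Section 2, halving the residual takes $\Omega(\min\{\beta^{1/3},m/\ln m\})$ steps for any *local ascent method* (Theorem 3). This class contains the Newton, quasi-Newton, and conjugate gradient methods with the Armijo or exact line search. For Newton directions with a small Hessian shift, $\beta^{1/3}$ improves to $\beta^{1/2}$ (Theorem 4). Theorem 5 treats the unit steps used in [1].

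To apply these bounds, we show that $\beta_*=\Omega(m^{3/2})$ (Theorem 1) and that the iterative process needs a total penalty $\Omega(m/\sqrt{\ln n})$ (Theorem 2). All these statements hold with probability arbitrarily close to one, and Theorem 6 collects their consequences. In particular, an exact solution by one maximization costs $\Omega(m^{3/4})$ Newton steps with a line search if the shift is at most $m^{-1/2}$.

The proofs use several known ideas: local oracles [13], the principle of deferred decisions, and conditioning on the optimal basis [14]. Theorem 2 opposes the stability of an algorithm to the instability of the solution, as is often done in random optimization [15]. The main new ingredient is Lemma 5, which bounds the number of constraints discovered in one step by the cube root of the penalty that they incur.

## 2. THE RANDOM PROBLEM

Consider the pair of problems

$$f_*=\min_{x\in X}c^\top x,\qquad X=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},\tag{P}$$

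$$f_*=\max\{b^\top u: A^\top u\le c\}.\tag{D}$$

Throughout, $n\ge16m$, and the entries of $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ are independent standard Gaussian variables. The costs $c_i$ are independent of $A$ and of one another, with density $\nu e^{-\nu t}$ on $t>0$, where $\nu=m/n$. The vector $b$ is fixed, and $\|b\|=m$.

The values of $\nu$ and $\|b\|$ are only a normalization. For costs of mean $\bar c$ and any $b\ne0$, replace $\beta$ below by $\beta\bar c\,m^2/(n\|b\|)$.

The auxiliary function and the iterative process of [1] are

$$S(p,\beta,\hat x)=b^\top p-\tfrac12\|(\hat x+A^\top p-\beta c)_+\|^2,$$

$$p_{k+1}\in\arg\max_p S(p,\beta,x_k),\qquad x_{k+1}=(x_k+A^\top p_{k+1}-\beta c)_+.\tag{1}$$

By [1, problem (22)], $x_{k+1}$ is the projection of $x_k-\beta c$ on $X$. For $\hat x=0$ and $p=\beta u$, we have $S=\beta^2\Phi(u)$, where

$$\Phi(u)=\beta^{-1}b^\top u-\tfrac12\|r(u)_+\|^2,\qquad r(u)=A^\top u-c.$$

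Put $x(u)=\beta r(u)_+$ and $J(u)=\{i:r_i(u)>0\}$. Then $\beta\nabla\Phi(u)=b-Ax(u)$.

Almost surely, any $m$ columns of $A$ are linearly independent, $b$ is not spanned by $m-1$ columns, and at most $m$ dual constraints are tight at any point. Thus every vertex of $X$ has exactly $m$ positive components. If $X\neq\emptyset$, the solutions $x_*$ and $u_*$ exist and are unique. We denote the optimal basis matrix by $B$ and the corresponding parts of $x_*$ and $c$ by $x_B$ and $c_B$. The nonbasic slacks are $v_j=c_j-a_j^\top u_*>0$.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on a prescribed failure probability $\eta$, but on nothing else. We always assume that $m$ is large enough in terms of $\eta$. Matrix norms are spectral unless marked as Frobenius norms. Standard binomial, Gaussian, and spherical tail bounds [16] are used without comment.

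Call an index set $Q$ *$\rho$-cheap* if $\|c_Q\|\le\rho\|A_Q\|$. If $A_Q^\top u\ge c_Q$ for some $u$ with $\|u\|\le\rho$, then $Q$ is $\rho$-cheap. The union of two $\rho$-cheap sets is $2\rho$-cheap. The following count does not involve $n$.

**Lemma 1.** *Suppose that a property of the pair $(A_Q,c_Q/\|c_Q\|)$ has probability $\pi$ for a fixed set $Q$ of size $s\le m$. Then the probability that some $\rho$-cheap set of size $s$ has this property is at most $[C\rho(m/s)^{3/2}]^s\sqrt\pi$.*

**Proof.** The sum $\Sigma=\sum_{i\in Q}c_i$ of exponential variables is independent of this pair, and $\Pr(\Sigma\le t)\le(\nu t)^s/s!$. For a $\rho$-cheap set, $\Sigma\le\rho\sqrt s\,\|A_Q\|$. By the union bound and the Cauchy–Schwarz inequality, the probability in question is at most

$$\frac{n^s}{s!}\cdot\frac{(\nu\rho\sqrt s)^s}{s!}\,\big(\mathbb E\|A_Q\|^{2s}\big)^{1/2}\sqrt\pi .$$

It remains to use $n\nu=m$, $s!\ge(s/e)^s$, and $\mathbb E\|A_Q\|^{2s}\le(Cm)^s$. $\square$

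**Lemma 2.** *Put $R=300$. There are absolute constants $\varepsilon,\rho\in(0,1/4)$ and an event $\mathcal E$ of probability at least $1-e^{-\kappa m}$ on which the following hold.*

(a) *Problem* (P) *is solvable, and all dual feasible points have norm at most $R$. Both assertions remain true after deleting any one column. If $\beta\ge1$ and $\Phi(u)\ge0$, then*
$$\|u\|\le R,\qquad\|r(u)_+\|^2\le2Rm/\beta.\tag{2}$$

(b) *Every $2R$-cheap set $Q$ with $|Q|\le2\varepsilon m$ satisfies*
$$\|A_Q^\top A_Q-mI\|\le m/10,\qquad\operatorname{dist}(b,\operatorname{range}A_Q)\ge m/2.\tag{3}$$

(c) *If $\|u\|\le\rho$, then $|J(u)|\le\varepsilon m$.*

(d) *The optimal basis satisfies $\|B\|\le C\sqrt m$, $\kappa\sqrt m\le\|x_B\|\le C\sqrt m$, $\|c_B\|\ge\kappa\sqrt m$, $f_*\ge\kappa m$, and $\operatorname{dist}(x_B,\operatorname{span}c_B)\ge\kappa\|x_B\|$.*

**Proof.** Every event excluded below has probability at most $e^{-\kappa m}$.

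(a) The expected number of costs not exceeding 32 is greater than $13m$. We may therefore select, using $c$ alone, two disjoint sets of $4m$ such indices. Let $Q$ be either set.

Gordon's inequality [17] states that, for a closed subset $Y$ of the unit sphere and a standard Gaussian vector $g$,

$$\mathbb E\min_{\|u\|=1}\max_{y\in Y}y^\top A_Q^\top u\ge\mathbb E\max_{y\in Y}y^\top g-\sqrt m.$$

For the set of nonnegative unit vectors, the right-hand side is $(\sqrt2-1+o(1))\sqrt m$. By Gaussian concentration, we may assume that $\|(A_Q^\top u)_+\|\ge\sqrt m\|u\|/3$ for all $u$. Hence

$$\|r_Q(u)_+\|\ge\sqrt m\,(\|u\|/3-64).$$

One of the two sets survives the deletion of a column. So the dual feasible set, which contains the origin, lies in the ball of radius $R$, and solvability follows. If $\Phi(u)\ge0$, then $\|r(u)_+\|^2\le2m\|u\|/\beta$. For $\beta\ge1$, this gives $(\|u\|/3-64)_+^2\le2\|u\|$, which implies (2).

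(b) For a fixed $Q$ whose size is at most a small multiple of $m$, (3) fails with probability at most $e^{-\kappa_0m}$, where $\kappa_0$ is absolute. Choose $\varepsilon$ so small that $[2CR(m/s)^{3/2}]^s\le e^{\kappa_0m/4}$ for all $s\le2\varepsilon m$. Apply Lemma 1 and sum over $s$.

(c) Apply Lemma 1 with $s=\lceil\varepsilon m\rceil$ and $\pi=1$, choosing $\rho$ so that the expression in brackets is at most $1/2$.

(d) For a fixed $Q$ of size $m$, the vector $z=A_Q^{-1}b/\|A_Q^{-1}b\|$ is uniform on the sphere and independent of $c_Q$. Consider three events:

- $\|A_Q\|>C\sqrt m$;
- $\operatorname{dist}(z,\operatorname{span}c_Q)<\kappa$;
- at least $m/3$ components of $z$ have modulus below $\kappa/\sqrt m$.

Given any $\theta>0$, each has probability at most $\theta^m$ if $C$ is large and $\kappa$ is small. The optimal basis is $R$-cheap, so Lemma 1 excludes all three events for it.

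We may also assume that at most $m/2$ of the $n$ costs are below $1/4$, since their expected number is at most $m/4$. This bounds $\|c_B\|$ from below. Moreover, at least $m/6$ basic indices have both a cost of at least $1/4$ and a primal value of at least $\kappa\|x_B\|/\sqrt m$. Thus

$$Rm\ge b^\top u_*=f_*=c_B^\top x_B\ge\kappa\sqrt m\,\|x_B\|.$$

Together with $\|x_B\|\ge m/\|B\|$, this gives the remaining inequalities. $\square$

## 3. THE PENALTY THRESHOLD AND THE ITERATIVE PROCESS

Let $\Pi$ be the orthogonal projector on $u_*^\perp$.

**Lemma 3.** *For every $\eta>0$, there is $\kappa>0$ such that the following hold with probability at least $1-\eta$:*

(i) *every component of $x_B$ is at least $\kappa/m$;*

(ii) *$\|\Pi B^{-\top}x_B\|\ge\kappa\sqrt m$ and $\|\Pi B^{-\top}\|_F\ge\kappa\sqrt m$;*

(iii) *every other vertex of $X$ is at distance at least $\kappa/\sqrt{m\ln n}$ from $x_*$.*

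**Proof.** By the rotational invariance of $A$, we may take $b=mg/\|g\|$, where $g$ is an independent standard Gaussian vector. Condition on the index set of the optimal basis, and put $\xi=B^{-1}g$.

Let $\varphi$ denote standard Gaussian densities, $\psi$ the density of $m$ costs, and $q(u)=\Pr(c_1>a_1^\top u)$ the unconditional probability that a constraint holds at a fixed $u$. The density of $(B,c_B,g)$ is proportional to

$$\varphi(B)\,\psi(c_B)\,\varphi(g)\,q(B^{-\top}c_B)^{n-m}\,\mathbf 1\{B^{-1}g>0\}.\tag{4}$$

Given these data, the nonbasic pairs $(a_j,c_j)$ are independent, and each has its original distribution conditioned on $v_j>0$.

(i) Given $(B,c_B)$, the density of $\xi$ on the positive orthant is proportional to $\exp(-\|B\xi\|^2/2)$. Integrating its $i$th partial derivative over $\{\xi_i>t\}$ shows that the marginal density of $\xi_i$ at $t$ equals

$$\mathbb E\big[a_i^\top g\,\mathbf 1\{\xi_i>t\}\mid B,c_B\big]\le\mathbb E\big[|a_i^\top g|\mid B,c_B\big].$$

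Since $\|B^\top g\|_1\le\sqrt m\|B\|\|g\|$, summation over $i$ and averaging give

$$\Pr\big(\min_i\xi_i\le t,\ \|B\|\le C\sqrt m\big)\le Ctm^{3/2}.$$

Assertion (i) follows because $x_B=m\xi/\|g\|$ and $\Pr(\|g\|>2\sqrt m)\le e^{-\kappa m}$.

(ii) In (4), substitute $g=B\xi$ and $c_B=B^\top u_*$. The Jacobian is $(\det B)^2$. Hence, given $(\xi,u_*)$, the density of $B$ is proportional to

$$\varphi(B)\,(\det B)^2\,\varphi(B\xi)\,\psi(B^\top u_*).$$

Put $V=\operatorname{span}\{\xi,c_B\}$, and let $\mathcal F$ denote the data $\xi$, $u_*$, $c_B$, and $B|_V$. The remaining part $M=B|_{V^\perp}$ maps $V^\perp$ into $u_*^\perp$, so it is an $(m-1)\times(m-2)$ matrix. Under the density $\varphi(B)$ alone, conditioning first on $B^\top u_*$ and then on $B|_V$ leaves $M$ standard Gaussian. Thus the density of $M$ given $\mathcal F$ is proportional to $\varphi(M)(\det B)^2$.

Let $e\in V$ be a unit vector orthogonal to $c_B$. Then $Be\in u_*^\perp$. With $D=\operatorname{dist}(Be,\operatorname{range}M)$, we have

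$$(\det B)^2=\frac{\|c_B\|^2}{\|u_*\|^2}\,D^2\det(M^\top M).\tag{5}$$

For a Gaussian $M$, the matrix $M^\top M$ and the range of $M$ are independent. The unit normal $\zeta$ to this range is uniform on the sphere of $u_*^\perp$, and $D=|\zeta^\top Be|$. Since the weight (5) factorizes, it changes the two distributions separately, with the following consequences.

First, the fourth and second moments of a coordinate of a uniform unit vector in $\mathbb R^{m-1}$ have ratio $3/(m+1)$. Therefore

$$\mathbb E[D^2\mid\mathcal F]=3\|Be\|^2/(m+1).$$

By Lemma 2(d) and Markov's inequality, $D\le C$ outside an event of arbitrarily small probability. Choose $y\in V^\perp$ with $\|B(e+y)\|=D$. The vector $B(e+y)$ lies in $u_*^\perp$, and its inner product with $B^{-\top}x_B$ is $x_B^\top e$. Hence

$$\|\Pi B^{-\top}x_B\|\ge\operatorname{dist}(x_B,\operatorname{span}c_B)/D\ge\kappa\sqrt m.$$

Second, the factor $\det(M^\top M)$ makes $M^\top M$ a Wishart matrix of order $m-2$ with $m+1$ degrees of freedom. Each diagonal entry of its inverse is distributed as $1/\chi_4^2$ (see [18]). By Markov's inequality, at least half of these entries exceed $1/\Lambda$ with probability at least $1-8/\Lambda$. The restriction of $\Pi B^{-\top}$ to $V^\perp$ is a right inverse of $M^\top$. Consequently, $\|\Pi B^{-\top}\|_F^2\ge\operatorname{tr}(M^\top M)^{-1}\ge\kappa m$.

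(iii) We first bound the basic costs, working with the original distribution. Let $u^{(i)}$ solve (D) with the $i$th constraint deleted. If $i$ is basic, then $c_i<a_i^\top u^{(i)}$. Otherwise the deletion would preserve the optimal value, contrary to the uniqueness of $x_*$. The vector $u^{(i)}$ is independent of $a_i$ and has norm at most $R$ on $\mathcal E$. So, outside an event of probability $1/n+e^{-\kappa m}$, all basic costs are at most $2R\sqrt{\ln n}$.

By Lemma 2(d), a vector $z'\in V$ is a combination of $x_B$ and $c_B$ with coefficients of modulus at most $C\|z'\|/\sqrt m$. Thus, for every set $L$ of $s$ basic indices, with $x_L$ the corresponding part of $x_B$,

$$\|z'_L\|\le C\big(\|x_L\|+\sqrt{s\ln n}\big)\|z'\|/\sqrt m\qquad(z'\in V).\tag{6}$$

For a set $E$ of $s$ nonbasic indices, let $Y_E$ be the projection of $\operatorname{range}(B^{-1}A_E)$ on $V^\perp$. Given $\mathcal F$ and the nonbasic columns, the distribution of $M$ is invariant under rotations of $V^\perp$. Hence so is that of $Y_E$. Take $1/2$-nets of size at most $5^s$ on the unit spheres of $Y_E$ and $\mathbb R^L$. The spherical tail bound shows that the map $z''\mapsto z''_L$ has norm greater than $4t$ on $Y_E$ with probability at most $2\cdot25^se^{-(m-2)t^2/2}$. There are at most $n^{2s}$ pairs $(E,L)$. So, with probability at least $1-2/n$, all pairs of all sizes satisfy

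$$\|z''_L\|\le C\sqrt{s\ln n}\,\|z''\|/\sqrt m\qquad(z''\in Y_E).\tag{7}$$

Now let $x'\neq x_*$ be a vertex, with entering set $E$ and leaving set $L$, where $|E|=|L|=s\ge1$. Let $z$ be the basic part of $x'-x_*$. Then $z\in\operatorname{range}(B^{-1}A_E)$ and $z_L=-x_L$. Applying (6) and (7) to the components of $z$ in $V$ and $V^\perp$, we obtain

$$\|x_L\|\le C\big(\|x_L\|+\sqrt{s\ln n}\big)\|z\|/\sqrt m.$$

By (i), $\|x_L\|\ge\kappa\sqrt s/m$. Therefore $\|z\|\ge\kappa/\sqrt{m\ln n}$. $\square$

**Lemma 4.** *Condition on the optimal index set and on $(B,c_B)$. Suppose that $\|u_*\|\le R$ and that the inequalities of Lemma* 2(d) *hold. Let $0<h\le1$, and let $y$ be a fixed vector with $\|\Pi y\|\ge h$ and $b^\top y\ge-mh$. Then, with conditional probability at least $1-e^{-\kappa mh}$, some nonbasic index $j$ satisfies $v_j<h/2$ and $a_j^\top y\ge h$.*

**Proof.** Put $\hat u=u_*/\|u_*\|$. We have $b^\top\hat u\ge\kappa m$ and

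$$(b^\top\hat u)(\hat u^\top y)=b^\top y-b^\top\Pi y\ge-2m\|\Pi y\|.$$

So $\hat u^\top y\ge-C_0\|\Pi y\|$ for an absolute constant $C_0$. The conditions

$$0<a_j^\top\hat u<1,\qquad a_j^\top\Pi y\ge(C_0+1)\|\Pi y\|,\qquad0<c_j-a_j^\top u_*<h/2$$

imply the required inequalities. Under the original distribution of $(a_j,c_j)$, they hold with probability at least $\kappa\nu h$, and conditioning on $v_j>0$ can only increase it. There are $n-m\ge n/2$ independent nonbasic pairs. $\square$

We now estimate the threshold. Put $w=B^{-\top}x_B$. The equality $x(u)=x_*$ holds exactly when $u=u_*+w/\beta$ and $a_j^\top w\le\beta v_j$ for all nonbasic $j$. Hence a single maximization of $\Phi$ yields $x_*$ if and only if

$$\beta\ge\beta_*=\max_{j\text{ nonbasic}}\frac{a_j^\top w}{v_j}.$$

This is formula (18) of [1] for $\hat x=0$. If $X$ is empty, we set $\beta_*=+\infty$.

Let $\kappa_1$ be the constant of Lemma 3. Apply Lemma 4 with

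$$\beta=\kappa_1m^{3/2}/\Lambda,\qquad y=w/\beta,\qquad h=\Lambda/m.$$

Its assumptions on $y$ follow from Lemma 3(ii) and $b^\top w=\|x_B\|^2>0$. With conditional probability at least $1-e^{-\kappa\Lambda}$, some $j$ has $a_j^\top w>\beta v_j$. Taking a large constant $\Lambda$ establishes the following result.

**Theorem 1.** *For the random problem of Section* 2 *and every $\eta>0$, there is $\kappa>0$ such that $\Pr(\beta_*\le\kappa m^{3/2})\le\eta$.*

A small coefficient can be used in process (1), but many outer steps are then required.

**Theorem 2.** *For every $\eta>0$, there is $\kappa>0$ with the following property. Fix $x_0$ and positive coefficients $\beta_1,\dots,\beta_k$ in advance, with sum $t\le\kappa m/\sqrt{\ln n}$. Then $k$ steps of process* (1) *with these coefficients reach $x_*$ with probability at most $\eta$.*

**Proof.** Fix a small $\eta_1>0$ and a large $\Lambda$, and put $\sigma=\Lambda m^{-3/2}$. Partition $\mathbb R^n_+$ into the cubes of a grid of side $\sigma$. Let $c'$ be a conditionally independent copy of $c$, given the cube that contains $c$.

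We first show that $c$ and $c'$ usually have different solutions. Condition on the optimal index set for $c$ and on $(B,c_B)$. The vector $z=c'_B-c_B$ is independent of the nonbasic pairs. Its components are independent and log-concave, have modulus at most $\sigma$, and have variance at least $\kappa\sigma^2$. Thus $y=B^{-\top}z$ satisfies

$$\mathbb E\|\Pi y\|^2\ge\kappa\sigma^2\|\Pi B^{-\top}\|_F^2.$$

The Carbery–Wright inequality [19] states that $\Pr(|f|\le\tau\,\mathbb E|f|)\le C\sqrt\tau$ for every nonzero quadratic polynomial $f$ of a log-concave vector. Combine it with Lemmas 2 and 3(ii). Outside an event of probability $3\eta_1$, the basis satisfies the assumptions of Lemma 4 and

$$\|\Pi y\|\ge h:=\kappa\sigma\sqrt m,$$

where $\kappa$ does not depend on $\Lambda$. For large $m$, we have $2\sigma\le h\le1$ and $b^\top y=x_B^\top z\ge-C\sigma m\ge-mh$.

For the index $j$ supplied by Lemma 4, the reduced cost under $c'$ is

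$$c'_j-a_j^\top(u_*+y)\le v_j+\sigma-h<0.$$

So the nondegenerate vertex $x_*(c)$ is not optimal for $c'$. Hence

$$\Pr\big(x_*(c)=x_*(c')\big)\le3\eta_1+e^{-\kappa\Lambda}.\tag{8}$$

Next, fix a matrix $A$ with $X\ne\emptyset$ and a cube, and let $\mu$ be the conditional distribution of $c$. Projections are nonexpansive, so the map $c\mapsto x_k(c)$ is $t$-Lipschitz. The measure $\mu$ is a product of measures on intervals of length $\sigma$ whose densities vary by a factor of at most 2. The Poincaré inequality for intervals and its tensorization give

$$\operatorname{Var}_\mu f(x_k(c))\le\sigma^2t^2\tag{9}$$

for every 1-Lipschitz function $f$.

Let $\Delta=\kappa/\sqrt{m\ln n}$ be the bound in Lemma 3(iii) for the failure probability $\eta_1$. Call a vertex *isolated* if all other vertices are at distance at least $\Delta$ from it. Let $G$ be the event that $x_k(c)=x_*(c)$ and this vertex is isolated. Assign independent random signs $\epsilon_v$ to the isolated vertices $v$, and put

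$$f(x)=\sum_v\epsilon_v\,(\Delta/2-\|x-v\|)_+ .$$

The open balls of radius $\Delta/2$ around these vertices are disjoint, so $f$ is 1-Lipschitz.

If $c,c'\in G$ have different solutions, then $(f(x_k(c))-f(x_k(c')))^2$ has mean $\Delta^2/2$ over the signs. The variance in (9) is half the expectation of this square over $c$ and $c'$. Therefore

$$\mu(G)^2\le(\mu\otimes\mu)\{x_*(c)=x_*(c')\}+4\sigma^2t^2/\Delta^2.$$

Averaging over $A$ and the cube, and using (8) and Jensen's inequality, we get

$$\Pr(x_k=x_*)\le\eta_1+\big(3\eta_1+e^{-\kappa\Lambda}+C\Lambda^2t^2m^{-2}\ln n\big)^{1/2}.$$

It remains to choose $\eta_1$, then $\Lambda$, and then the constant in the bound on $t$. $\square$

## 4. LOWER BOUNDS FOR THE GENERALIZED NEWTON'S METHOD

We now maximize $\Phi$ from $u_0=0$. With $J=J(u_s)$ and a shift $\delta>0$, the generalized Newton iteration is

$$u_{s+1}=u_s+\lambda_sd_s,\qquad d_s=(A_JA_J^\top+\delta I)^{-1}\nabla\Phi(u_s).\tag{10}$$

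We consider three rules for the step length.

- *Unit steps:* $\lambda_s=1$. This is iteration (36) of [1] in the variable $u=p/\beta$.
- *Exact line search:* $\lambda_s$ is the least maximizer of $\Phi$ along the ray.
- *The Armijo rule* with parameter $\alpha\in(0,1)$: $\lambda_s$ is the largest of the numbers $1,1/2,1/4,\dots$ that satisfies

$$\Phi(u_s+\lambda d_s)\ge\Phi(u_s)+\alpha\lambda\nabla\Phi(u_s)^\top d_s.\tag{11}$$

To avoid dependence on a stopping tolerance, we count only the steps needed to halve the residual:

$$T=\min\{s:\|b-Ax(u_s)\|<\|b\|/2\}.$$

Our first bound holds for a much wider class than (10). Suppose that, at step $s$, a method chooses a direction $d_s$, inspects the ray up to a point $\bar u_s=u_s+\tau_sd_s$, and selects $u_{s+1}\in[u_s,\bar u_s]$. Put

$$\ell_i^s=\max\{0,a_i^\top\bar u_0,\dots,a_i^\top\bar u_{s-1}\},\qquad K_s=\{i:c_i<\ell_i^s\}.$$

Thus $K_s$ consists of the constraints found violated before step $s$. Since $u_s$ lies in the convex hull of $0,\bar u_0,\dots,\bar u_{s-1}$, we have $a_i^\top u_s\le\ell_i^s$ and $J(u_s)\subset K_s$.

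We call the method a *local ascent method* if $u_0=0$ and the following conditions hold for all $s$:

1. $\Phi(\bar u_s)\ge\Phi(0)=0$.
2. Replacing the costs $c_i$, $i\notin K_s$, by any numbers $c_i'\ge\ell_i^s$ does not change $\bar u_0,\dots,\bar u_{s-1}$, $u_s$, or $d_s$.

Such a method may use all of $A$ and $b$, every cost discovered so far, independent random choices, and unlimited computation.

Suppose that ascent directions are computed from the values, gradients, and generalized Hessians at $u_0,\dots,u_s$. Then both line searches give local ascent methods. For the exact search, take $\tau_s=\lambda_s$. It is defined for all $c$ whenever the columns of $A$ positively span $\mathbb R^m$, as they do on $\mathcal E$. For the Armijo rule, let $\tau_s$ be the largest $\lambda\in(0,1]$ satisfying (11).

Indeed, the replacement in condition 2 does not change $\Phi$, $\nabla\Phi$, or $J(\cdot)$ on the segments already inspected. By concavity, the behavior of $\Phi$ on each segment determines the outcome of that search. For both rules,

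$$\Phi(\bar u_s)\ge\Phi(u_s),\qquad\lambda_s\le\tau_s\le2\lambda_s.\tag{12}$$

Let $W_s=\sum_{i\notin K_s}r_i(\bar u_s)_+^2$ be the squared violation of the constraints discovered at step $s$.

**Lemma 5.** *For any fixed matrix $A$ and any local ascent method, with probability at least $1-4/m$,*

$$|K_{s+1}\setminus K_s|\le64\ln m+11\,(m^2W_s)^{1/3}\qquad\text{for all }s<m.\tag{13}$$

**Proof.** Fix the random choices of the method. Suppose that two cost vectors give the same set $K_s=K$ and agree on $K$. Comparing each with their componentwise maximum, we see from condition 2 that they give the same $\ell^s$, $u_s$, and $d_s$. Thus, for fixed $c_K$, the event $K_s=K$ is either empty or the product of the half-lines $c_i\ge\ell_i^s$, $i\notin K$. Given $K_s$ and $c_{K_s}$, the differences $c_i-\ell_i^s$, $i\notin K_s$, are therefore independent and exponential with rate $\nu$. We work with this conditional distribution.

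Let $N(\tau)$ be the number of constraints outside $K_s$ violated at $u_s+\tau d_s$, and let $W(\tau)$ be the sum of their squared violations. Both functions are nondecreasing. The mean of $N(\tau)$ is continuous and vanishes at zero. For $j\ge0$, put

$$k_j=2^j\cdot32\ln m,\qquad h_j=\frac{k_j}{2m},\qquad t_j=\inf\{\tau:\mathbb EN(\tau)\ge k_j\}\in(0,\infty].$$

We understand $N(\infty)$ as a limit. By the Chernoff bound, $N(t_j)\le2k_j$ except with probability $e^{-k_j/3}$.

Suppose that $t_j<\infty$. Each violation at $t_j$ falls in $(0,h_j]$ with probability at most $\nu h_j$. So the number of violations greater than $h_j$ has mean at least $k_j-n\nu h_j=k_j/2$. Except with probability $e^{-k_j/16}$, this number is at least $k_j/4$, and then

$$W(t_j)\ge k_j^3/(16m^2).$$

The exceptional probabilities sum to at most $4/m^2$.

Outside these events, $N(\tau)\le2k_0$ for $\tau<t_0$. For $t_j\le\tau<t_{j+1}$, we have

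$$N(\tau)\le4k_j\le4\,(16m^2W(\tau))^{1/3}.$$

These bounds hold for all $\tau$ simultaneously, and in particular for $\tau_s$. A union bound over $s<m$ completes the proof. $\square$

**Theorem 3.** *Let $\beta\ge1$ be fixed in advance. On the random problem of Section* 2, *every local ascent method satisfies*

$$T\ge\kappa\min\{\beta^{1/3},\ m/\ln m\}$$

*with probability at least $1-C/m$.*

**Proof.** Assume $\mathcal E$ and (13). By concavity, $\Phi(u_s)\ge0$, so (2) applies to both $u_s$ and $\bar u_s$. In particular, $J(u_s)$ is $R$-cheap. The vector $Ax(u_s)$ belongs to the range of $A_{J(u_s)}$. Hence (3) gives

$$\|b-Ax(u_s)\|\ge\|b\|/2\qquad\text{whenever }|K_s|\le\varepsilon m.\tag{14}$$

By (2), $W_s\le2Rm/\beta$. Summing (13), we obtain $|K_s|\le Cs(\ln m+m\beta^{-1/3})$ for $s\le m$. This is at most $\varepsilon m$ as long as $s\le\kappa\min\{\beta^{1/3},m/\ln m\}$. $\square$

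This proof allows every step to incur a penalty of order $m/\beta$. For Newton directions with a sufficiently small shift, the same quantity bounds the sum of the penalties over the initial steps.

**Theorem 4.** *Let $\beta\ge1$ and $\delta>0$ be fixed in advance. On the random problem of Section* 2, *method* (10) *with $u_0=0$ and the Armijo or exact line search satisfies*

$$T\ge\kappa\min\{\beta^{1/2},\ (m/\delta)^{1/2},\ m/\ln m\}$$

*with probability at least $1-C/m$.*

**Proof.** Let $\kappa_0$ be a small absolute constant. If $\delta\ge\kappa_0m/\sqrt\beta$, then $(m/\delta)^{1/2}\le C\beta^{1/4}$, and Theorem 3 suffices. So assume that $\delta<\kappa_0m/\sqrt\beta$, and assume $\mathcal E$ and (13).

Let $t$ be the first index with $|K_t|>\varepsilon m$. By (14), $T\ge t$, and we may suppose that $t\le m$. For $s<t$, the set $J=J(u_s)$ satisfies (3). Writing $r_J=r_J(u_s)$, decompose the direction as

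$$d_s=d'-A_Jz,\qquad d'=\beta^{-1}(A_JA_J^\top+\delta I)^{-1}b,\qquad z=(A_J^\top A_J+\delta I)^{-1}r_J.\tag{15}$$

The second inequality in (3) gives $b^\top d'\ge m^2/(4\beta\delta)$. The first, together with (2), gives $\|A_Jz\|\le C/\sqrt\beta$. For small $\kappa_0$, it follows that

$$b^\top d_s\ge m^2/(8\beta\delta).$$

Since $\nabla\Phi(u_s)=b/\beta-A_Jr_J$, we also have

$$\nabla\Phi(u_s)^\top d_s\le\frac{2m^2}{\beta^2\delta}+2\|r_J\|^2\le C\Big(\frac1\beta+\frac\delta m\Big)\,b^\top d_s.\tag{16}$$

Delete from $\Phi$ the penalty terms with $i\notin J$. The resulting concave function has the same value and gradient at $u_s$ as $\Phi$. At $\bar u_s$, it exceeds $\Phi$ by at least $W_s/2$. Therefore

$$\Phi(\bar u_s)\le\Phi(u_s)+\tau_s\nabla\Phi(u_s)^\top d_s-W_s/2.$$

By (12) and (16), this implies

$$W_s\le C\Big(\frac1\beta+\frac\delta m\Big)\,b^\top(u_{s+1}-u_s).$$

These bounds telescope, and $b^\top u_t\le Rm$. Summing (13) and applying Hölder's inequality, we find that

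$$\varepsilon m<|K_t|\le64t\ln m+Cm\,t^{2/3}\Big(\frac1\beta+\frac\delta m\Big)^{1/3}.$$

One of the two terms on the right exceeds $\varepsilon m/2$, which gives the assertion. $\square$

Unit steps need not increase $\Phi$, so they require a separate argument.

**Theorem 5.** *On the event $\mathcal E$, method* (10) *with $u_0=0$ and unit steps satisfies $T>\rho\beta\delta/(4m)$ for all $\beta>0$ and $\delta>0$.*

**Proof.** Put $h=m/(\beta\delta)$. We show by induction that, as long as $4sh\le\rho$,

$$\|u_s\|\le4sh,\qquad\|r(u_s)_+\|\le2h(\delta+0.9m)/\sqrt m.\tag{17}$$

This is true for $s=0$. Assume (17), and let $4(s+1)h\le\rho$.

By Lemma 2(b), (c), the set $J=J(u_s)$ satisfies (3). In (15), we then have $\|d'\|\le h$ and $\|z\|\le2h/\sqrt m$. Hence $\|d_s\|\le4h$, which proves the first inequality for $s+1$.

The set $Q=J\cup J(u_{s+1})$ is now $2\rho$-cheap and has at most $2\varepsilon m$ elements, so it also satisfies (3). By (15),

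$$r_J(u_{s+1})=\delta z+A_J^\top d',\qquad r_{Q\setminus J}(u_{s+1})\le-A_{Q\setminus J}^\top A_Jz+A_{Q\setminus J}^\top d'.$$

Since $\|A_{Q\setminus J}^\top A_J\|\le0.1m$, we obtain

$$\|r(u_{s+1})_+\|\le(\delta+0.1m)\frac{2h}{\sqrt m}+\sqrt{1.1m}\;h\le\frac{2h(\delta+0.9m)}{\sqrt m}.$$

This completes the induction. At all these iterates, the second inequality in (3) shows that the residual is at least $\|b\|/2$. $\square$

We can now eliminate $\beta$ from the bounds. Let $\omega$ be the number of steps in which process (1), started at $x_0=0$, reaches $x_*$.

**Theorem 6.** *For every $\eta>0$, there is $\kappa>0$ such that the following holds for the random problem of Section* 2 *with $m$ sufficiently large. Let $\beta>0$ and $\delta>0$ be arbitrary numbers fixed in advance, and let $u_0=0$. Then each of the following assertions is true with probability at least $1-\eta$.*

(a) *For a given local ascent method, either $\beta<\beta_*$ or $T\ge\kappa m^{1/2}$.*

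(b) *For method* (10) *with the Armijo or exact line search and $\delta\le m^{-1/2}$, either $\beta<\beta_*$ or $T\ge\kappa m^{3/4}$.*

(c) *For method* (10) *with unit steps, either $\beta<\beta_*$ or $T\ge\kappa\delta m^{1/2}$.*

(d) *If the first maximization in process* (1) *is performed by a local ascent method, then $T+\omega\ge\kappa m^{1/4}(\ln n)^{-1/8}$.*

**Proof.** Let $\kappa_1$ be the constant of Theorem 1. If $\beta\le\kappa_1m^{3/2}$, then $\beta<\beta_*$ with probability at least $1-\eta$. Otherwise, (a), (b), and (c) follow from Theorems 3, 4, and 5, respectively.

For (d), put $\Theta=m/\sqrt{\ln n}$. Since $T\ge1$, we may assume that $\Theta\ge1$. If $\beta\ge\Theta^{3/4}$, then Theorem 3 gives $T\ge\kappa\Theta^{1/4}$. If $\beta<\Theta^{3/4}$, then Theorem 2 gives $\omega\ge\kappa\Theta^{1/4}$. $\square$

## 5. COMPARISON WITH THE NUMERICAL CALCULATIONS

Our bounds do not contradict the calculations in [1], because the distributions differ. In those tests, $3m$ dual constraints are tight at the prescribed point $u_*$, and every other slack is at least 1. For a dense test matrix, Wendel's theorem [20] shows that the $3m$ corresponding columns lie in a half-space through the origin with probability

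$$2^{1-3m}\sum_{k<m}\binom{3m-1}{k},$$

which is exponentially small. Outside this event, the dual feasible set is the single point $u_*$.

In our model, the dual feasible set has interior points, and small slacks arise by themselves. It was remarked in [1] that small slacks can make $\beta_*$ large and the problem difficult. Theorem 6 shows that, in our model, this difficulty is typical and costs a power of $m$. In particular, no fixed penalty coefficient gives the line search versions a polylogarithmic total number of steps.

The results are asymptotic. The constants have not been optimized and do not predict iteration counts at the sizes tested in [1]. We do not claim that the exponents are optimal, and assertion (c) is informative only when $\delta\sqrt m$ is large. The bounds on Newton steps do not cover initial points other than the origin or a penalty coefficient that increases during the computation.
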